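\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}

\begin{document}
\title{Systematic Error in Free Energy Differences from Correlated Data:\\ Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A free energy difference estimated from $n$ work values is biased. For independent values, Zuckerman and Woolf derived an expansion of the bias in $1/n$, a power law for long-tailed Boltzmann factors, and a universal relation between the bias and the variance of the estimate. We extend this theory to correlated data, with no regularity assumption on the tails, and prove converses. Under rapid mixing, the expansion reaches order $n^{-k}$ if and only if the Boltzmann moment of order $k+1$ is finite, and we find the term at which it stops. Under Ibragimov's much weaker mixing condition, the ratio of variance to bias converges if and only if the centered sum of Boltzmann factors obeys a stable limit theorem of some index $\alpha\in[1,2]$. The limit is then $2[\psi(\alpha)-\psi(1)]$, where $\psi$ is the digamma function. For sampling by a reversible Markov chain, a spectral gap is necessary for the universal law to hold for all work functions of finite Boltzmann variance.
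\end{abstract}

\head{Introduction.}
Free energy differences govern phase equilibria, solubilities and binding constants, and much of molecular simulation is devoted to computing them. In units with $k_BT=1$, the difference between two states is $f=-\log\E e^{-w}$, where $w$ is the work of an instantaneous \cite{Zwanzig} or gradual \cite{Jarzynski} switch started from equilibrium. We assume that $f$ is finite. A simulation supplies $n$ work values and the estimate
\[
\F_n=-\log\big[(e^{-w_1}+\cdots+e^{-w_n})/n\big].
\]
Our subject is its bias $B_n=\E\F_n-f\ge0$, and how this is related to its variance $V_n=\Var\F_n$, which can be measured by repeating the run. We normalize the Boltzmann factors to have mean one and write
\[
z_i=e^{f-w_i},\qquad S_n=z_1+\cdots+z_n,\qquad T_n=S_n-n,\qquad \F_n-f=-\log(1+T_n/n).
\]

Wood \emph{et al.} \cite{Wood} estimated the leading term of the bias for narrow work distributions. Zuckerman and Woolf \cite{ZW} gave a general theory for independent data. When the moments of $z$ are finite, they obtained $B_n=\varphi_1/n+\varphi_2/n^2+\cdots$ and the universal law $B_n\sim V_n/2$. When $z$ has a power tail of index $1<\alpha<2$, they found $B_n\propto n^{1-\alpha}$. In a sequel \cite{ZW2} they argued that $B_n/V_n$ then tends to a ratio of two integrals depending only on $\alpha$. Gore, Ritort and Bustamante \cite{Gore} also analyzed the large-$n$ bias and variance.

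More recently the same quantity has been studied as the gap of the importance weighted bound in variational inference. For independent data, Domke and Sheldon \cite{DS} proved $nB_n\to\Var(z)/2$ under a moment of order above two and an inverse moment condition; see \cite{Daudel} for extensions. Nowozin \cite{Nowozin} gave higher terms assuming all moments finite. Maddison \emph{et al.} \cite{Maddison} allowed dependence in a first-order formula whose error involves the sixth moment. These results give sufficient conditions. They leave open which distributions obey the expansion and the universal law. They also do not treat long-tailed work values taken from a single correlated trajectory.

This Letter answers both questions. Let $(w_i)$ be stationary. Let $\rho(r)$ be the supremum of the correlation coefficients between a square-integrable function of $(w_i)_{i\le0}$ and one of $(w_i)_{i\ge r}$. Our assumptions are
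\begin{equation}\label{ass}
\sum_{j\ge0}\rho(2^j)<\infty,\qquad\qquad \E\F_m^2<\infty\ \text{ for some } m .
\end{equation}
The first is Ibragimov's condition \cite{Ibragimov}, and the second is needed for $V_n$ to exist. We call the mixing \emph{rapid} if $\rho$ decays faster than every power. This includes independent data, and switches started from a Markov chain with an absolute spectral gap. When $\E z^2<\infty$, the limit $\sigma^2=\lim\Var(S_n)/n$ exists \cite{Ibragimov}. We prove the following, assuming (\ref{ass}) in (i)--(iii).

\medskip
(i) \emph{The expansion.} Let the mixing be rapid and let $k\ge1$ be an integer. Then $B_n$ equals a polynomial in $1/n$ up to $O(n^{-k})$ if and only if $\E z^{k+1}<\infty$. In that case
\[
B_n=\varphi_1/n+\cdots+\varphi_k/n^k+o(n^{-k}).
\]

(ii) \emph{The term at which it stops.} Let $\E z^k<\infty=\E z^{k+1}$, with rapid mixing if $k\ge2$. Put
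\[
g_k(x)=\int_0^x\frac{u^k}{1+u}\dd u,\qquad D_n=(-1)^{k+1}\Big(B_n-\sum_{j=1}^{k-1}\varphi_jn^{-j}\Big).
\]
Then
\begin{equation}\label{stop}
\lim_{m\to\infty}\limsup_{n\to\infty}\Big|\frac{D_n}{(n/m)\,\E g_k(S_m/n)}-1\Big|=0 .
\end{equation}
The ratio $D_n/[n\E g_k(z/n)]$ stays bounded as $n\to\infty$ and has lower limit at least $1$. For independent data it tends to $1$.

\medskip
(iii) \emph{The universal law.} Suppose that $\E z^2=\infty$ or $\sigma^2>0$. Then $\limsup V_n/B_n\le2$. For $1\le\alpha\le2$ define
\[
h(\alpha)=\psi(\alpha)-\psi(1)=\int_0^1\frac{1-t^{\alpha-1}}{1-t}\dd t,\qquad \E e^{itY_\alpha}=\exp\big[(-it)^\alpha/\Gamma(\alpha)\big].
\]
Thus $Y_2$ is Gaussian, $Y_\alpha$ is a centered stable variable with positive jumps for $1<\alpha<2$, and $Y_1$ is the constant $-1$. The following are equivalent:
\begin{itemize}
\item[(a)] $V_n/B_n\to2h(\alpha)$;
\item[(b)] $B_n$ is regularly varying with index $1-\alpha$;
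\item[(c)] $T_n/x_n$ converges in law to $Y_\alpha$ for some constants $x_n>0$.
\end{itemize}
When they hold, $B_{\lfloor x_n\rfloor}\sim x_n/n$. Since $h$ increases from $0$ to $1$, this covers every case in which $V_n/B_n$ converges. The law $B_n\sim V_n/2$ holds if and only if $\E[z^2;z\le x]$ is slowly varying, a condition that does not involve the correlations.

\medskip
(iv) \emph{The sampler.} Let $w_i=w(X_i)$, where $(X_i)$ is a stationary, ergodic, reversible Markov chain with equilibrium law $\pi$, whose $L^2(\pi)$ spectrum does not contain $-1$. Then $B_n\sim V_n/2$ for every nonconstant $w$ with $w,e^{-w}\in L^2(\pi)$ if and only if the chain has a spectral gap. Without a gap, there are such $w$ with $\liminf V_n/B_n=0$.

\medskip
The proofs use the doubling of blocks familiar from central limit theorems for $\rho$-mixing sequences \cite{Ibragimov,Peligrad,Bradley}. The comparison of a long sum with one short block is an idea of Jakubowski \cite{Jakubowski}, developed for regularly varying sequences in \cite{BJMW,MW}. The implication from (a) to (b) is of the kind called Mercerian \cite[Ch.~5]{BGT}.

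\head{Formal Development for Correlated Data.}
We first express $B_n$ and $V_n$ through a single block of data. Below, $C$ and $c$ are constants that may change from line to line, and $\asymp$ means that a ratio eventually stays between two positive constants. Put
\[
\Lambda(x)=\min(x^2,|x|),\quad \omega(t)=\E\Lambda(tz),\quad \eps_{n,k}=n^{-k}\E[z^k\min(z,n)],\quad \eps_n=\eps_{n,1}=n\omega(1/n).
\]
If $\E z^k<\infty$, then
\begin{equation}\label{eps}
n^{k-1}\eps_{n,k}\to0,\qquad n^k\eps_{n,k}\uparrow\E z^{k+1},\qquad n\E g_k(z/n)\asymp\eps_{n,k}.
\end{equation}
The last relation holds because $g_k(x)$ is comparable to $\min(x^k,x^{k+1})$ for $x\ge0$. In particular $\eps_{n,k}\ge cn^{-k}$.

Ibragimov's condition gives the classical bound \cite{Ibragimov,Peligrad}
\begin{equation}\label{var}
\Var\big[\xi(w_1)+\cdots+\xi(w_n)\big]\le Cn\Var\xi(w),
\end{equation}
with $C$ independent of the function $\xi$. Split each $z_i$ according to whether $|t|z_i\le1$. Apply (\ref{var}) to the small parts and the triangle inequality in $L^1$ to the large ones. Since $\Lambda(x+y)\le4x^2+2|y|$, we get
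\begin{equation}\label{Lam}
\E\Lambda(tT_n)\le Cn\omega(t).
\end{equation}
Let $\chi_n(t)=\E e^{itT_n}$. As $\E T_n=0$, both $|\chi_n(t)-1|$ and $\|e^{itT_n}-1\|_2^2$ are at most $Cn\omega(t)$.

Take $l,l'\le L$ and $r=\lceil\sqrt L\rceil$. Write $T_{l+l'}=X+R+Y$, where $X=T_l$, $R$ contains the next $\min(r,l')$ centered terms, and $Y$ contains the rest. With $\Cov(U,U')=\E UU'-\E U\,\E U'$,
\[
\chi_{l+l'}-\chi_l\chi_{l'}=\Cov\big(e^{itX},e^{itY}(e^{itR}-1)\big)+\Cov\big(e^{itX},e^{itY}\big).
\]
The first term is at most $C\sqrt{Lr}\,\omega(t)$ in modulus by Cauchy--Schwarz, and the second is at most $C\rho(r)L\omega(t)$. Hence
\[
|\chi_{l+l'}-\chi_l\chi_{l'}|\le CL\,\delta(L)\,\omega(t),\qquad \delta(L)=L^{-1/4}+\rho(\lceil\sqrt L\rceil).
\]

Now cut $1,\dots,n$ into $N=\lfloor n/m\rfloor$ blocks of length $m$ and a shorter remainder. Join neighboring blocks in pairs, and repeat until one block is left. In round $j\ge0$ the blocks have length at most $L=2^jm$, and at most $n/L$ pairs are joined. Characteristic functions have modulus at most one, so the errors add:
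\begin{equation}\label{fact}
|\chi_n(t)-\chi_m(t)^N|\le C\,[\eta(m)+m/n]\,n\omega(t),\qquad \eta(m)=\sum_{j\ge0}\delta(2^jm).
\end{equation}
By (\ref{ass}), $\eta(m)\to0$. The identity $\chi^N-1-N(\chi-1)=(\chi-1)\sum_{j<N}(\chi^j-1)$ then gives
\begin{equation}\label{lin}
\Big|\chi_n-1-\frac nm(\chi_m-1)\Big|\le C\big[\eta(m)+m/n+\min(1,n\omega(t))\big]\,n\omega(t).
\end{equation}

Let $G$ be smooth, with $G(0)=0$ and $G',G'',G'''\in L^2(\mathbb R)$. By Plancherel's theorem and Cauchy--Schwarz,
\[
G(x)=\int\frac{e^{itx}-1}{it}\,\tilde G(t)\dd t,\qquad \int(1+|t|)\,|\tilde G(t)|\dd t<\infty .
\]
Integrate (\ref{lin}) at $t/n$, using $n\omega(t/n)\le|t|(1+|t|)\eps_n$ and $\eps_n\to0$. Dominated convergence yields
\begin{equation}\label{smooth}
\Big|\E G(T_n/n)-\frac nm\E G(T_m/n)\Big|\le C_G\,[\eta(m)+m/n+o(1)]\,\eps_n,
\end{equation}
where $o(1)$ refers to $n\to\infty$ and is uniform in $m\le n$.

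The logarithm is singular at $S_n=0$, so we must also control $Q_n(x)=\Pr(S_n<x)$. This is nonincreasing in $n$. If $S_{3l}<x$, the sums over the first and last thirds are both below $x$. Therefore
\begin{equation}\label{third}
Q_{3l}(x)\le[Q_l(x)+\rho(l)]\,Q_l(x).
\end{equation}
Choose $z_*$ with $\E\min(z,z_*)\ge3/4$. Chebyshev's inequality and (\ref{var}), applied to $\min(z,z_*)$, give $Q_l(l/2)\le C/l$. We draw two consequences.

First, consider
\[
J_n=\E[\log^2S_n;\,S_n<1]=\int_0^12|\log x|\,Q_n(x)\,\frac{\mathrm dx}{x}.
\]
It is nonincreasing, and finite for large $n$ by (\ref{ass}). By (\ref{third}), $J_{3l}\le o(1)J_l$. Thus $J_n$ decays faster than every power of $n$.

Second, there is an integer $l_*\ge2$ such that the bracket in (\ref{third}) is at most $1/9$ whenever $x\ge1$ and $l\ge l_0=l_*\lceil x\rceil$. Iterating from $l_0$ gives $Q_n(x)\le9(l_0/n)^2C/l_0$ for $n\ge l_0$. For $2x\le n<l_0$ we have $Q_n(x)\le C/n\le Cl_0/n^2$. So $Q_n(x)\le Cx/n^2$ for $1\le x\le n/2$. For fixed $0<\theta\le1/3$, integration by parts now gives
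\begin{equation}\label{low}
\E[\log^2(S_n/n);\,S_n<\theta n]\le[C\theta\log^2\theta+o(1)]/n .
\end{equation}
Here the event $S_n<1$ contributes at most $2J_n+2Q_n(1)\log^2n=o(1/n)$.

Multiply $-\log(1+x)$ and $\log^2(1+x)$ by a smooth cutoff with values in $[0,1]$, equal to $0$ for $1+x\le\theta/2$ and to $1$ for $1+x\ge\theta$. Both products are admissible in (\ref{smooth}). At $x=T_n/n$ the mean effect of the cutoff is bounded by (\ref{low}). At $x=T_m/n$ it has no effect if $m\le n/2$. Since $\eps_n\ge c/n$ and $\theta$ is arbitrary, we obtain, with $g(x)=g_1(x)=x-\log(1+x)$,
\begin{equation}\label{block}
B_n=\frac nm\E g(T_m/n)+o(\eps_n),\qquad V_n=\frac nm\E\log^2(1+T_m/n)+o(\eps_n),
\end{equation}
\emph{as $m$ and $n/m$ both tend to infinity, in any manner}. The first formula and (\ref{Lam}) give $B_n=O(\eps_n)$, which allowed us to drop $B_n^2$ from the second.

\head{Finite-Moments Case.}
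If $\E z^2<\infty$, let $n\to\infty$ and then $m\to\infty$ in (\ref{block}). Dominated convergence gives
\begin{equation}\label{first}
nB_n\to\sigma^2/2,\qquad nV_n\to\sigma^2 .
\end{equation}

For higher orders we assume rapid mixing and use cumulants, as is usual in expansions for dependent sums \cite{GH}. Let $U,U'$ depend on data separated by a gap $r$, and let $1/q+1/q'=1$. Riesz--Thorin interpolation gives (see \cite{BB})
\begin{equation}\label{RT}
|\Cov(U,U')|\le2\rho(r)^{2/\max(q,q')}\|U\|_q\|U'\|_{q'} ,
\end{equation}
because centered conditional expectation across the gap has norm at most $\rho(r)$ on $L^2$, and at most $2$ on $L^1$ and $L^\infty$.

Take functions $\xi_1,\dots,\xi_p$ with $p\ge2$, and exponents $q_j\in(1,\infty)$ with $\sum1/q_j=1$. Put $A=\prod\|\xi_j(w)\|_{q_j}$. Split a tuple of times $i_1,\dots,i_p$ at its largest gap. The joint cumulant of the $\xi_j(w_{i_j})$ vanishes if every mixed moment in it is factored across that gap. By (\ref{RT}) and H\"older's inequality, it is therefore bounded by $A$ times a rapidly decaying function of the diameter $d$ of the tuple. Exactly $(l-d)_+$ translates of the tuple lie in $1,\dots,l$. Summing over tuples, we find for every $M$ that
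\begin{equation}\label{cum}
\operatorname{cum}\Big(\sum_{i\le l}\xi_1(w_i),\dots,\sum_{i\le l}\xi_p(w_i)\Big)=cl+c'+O(Al^{-M}),\qquad |c|+|c'|\le CA .
\end{equation}
Here $c,c'$ do not depend on $l$, while $C$ and the implied constant do not depend on the $\xi_j$.

Applied to $\min(z,z_*)$, (\ref{cum}) shows that the central moment of order $2M$ of a sum of $n$ terms is $O(n^M)$. So $Q_n(n/2)$, like $J_n$, decays faster than every power. Let $G$ be the cut-off version of $-\log(1+x)$ with $\theta=1/3$. Then $B_n-\E G(T_n/n)$ also decays faster than every power. Every derivative of $G$ is bounded. We write $G_p$ for its Taylor coefficients at $0$.

Fix $k\ge2$ with $\E z^k<\infty$, and write $\eps=\eps_{n,k}$. For $K\ge1$ put $z'=\min(z,Kn)$, $z''=z-z'$ and $T_l'=\sum_{i\le l}(z_i'-\E z')$. Since $\E z''\le K^{1-k}\eps$,
\begin{equation}\label{trunc}
|\E G(T_l/n)-\E G(T_l'/n)|\le CK^{1-k}\,l\eps/n,
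\end{equation}
with $C$ independent of $K$. From here through (\ref{Hadd}), constants may depend on $K$, and $l\le n$. The definition of $\eps$ gives
\begin{equation}\label{norms}
\E(z'/n)^q\le K^q\eps/n\quad(q\ge k+1),\qquad \E(z''/n)^q\le\eps/n\quad(1\le q\le k).
\end{equation}

Let $\kappa_p(l)$ be the $p$th cumulant of $T_l$ for $p\le k$, and set $\kappa_p(l)=0$ for $p>k$. For $p\ge2$, write the $p$th cumulant of $T_l'/n$ as $\kappa_p(l)/n^p+e_p(l)$. We claim that $e_p(l)$ has the form (\ref{cum}) with $A=C\eps/n$. For $p>k$, take all exponents equal to $p$ and use (\ref{norms}). For $p\le k$, multilinearity expresses $-e_p(l)$ as a sum of joint cumulants with $a\ge1$ entries built from $z''/n$ and $p-a$ from $z'/n$. Give the latter the exponent $k+1$, and the former the exponent
\[
\frac{a(k+1)}{k+1-p+a}\in(1,k].
\]
The reciprocals add to one, so (\ref{norms}) proves the claim. It follows that
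\begin{equation}\label{ep}
e_p(l)=O(l\eps/n),\qquad e_p(n)-\frac nm\,e_p(m)=O(\eps/m).
\end{equation}

Let $M_p(l)$ be the $p$th moment computed formally from the cumulants $\kappa_j(l)$. Then $M_p(l)=O(l^{p/2})$, and $M_p(l)=\E T_l^p$ for $p\le k$. Every $\kappa_j(l)/n^j$ and every $e_j(l)$ is $O(1/n)$. The moment--cumulant formula therefore gives
\begin{equation}\label{mom}
\E(T_l'/n)^p=M_p(l)/n^p+e_p(l)+O(l\eps/n^2).
\end{equation}
For $s=2k+2$, this implies $\E(T_l'/n)^s\le Cl\eps/n$.

Write $G(x)=\sum_{p<s}G_px^p+H(x)$. Since $|H''(x)|\le C|x|^{s-2}$ and $H(0)=H'(0)=0$,
\[
|H(x)|\le C|x|^s,\qquad |H(x+y)-H(x)-H(y)|\le C\big(|x|^{s-1}|y|+|x||y|^{s-1}\big).
\]
Let $X,Y$ be the sums of $(z_i'-\E z')/n$ over adjacent blocks of length at most $L\le n$. Put $\nu=(L\eps/n)^{1/s}$, so that $\|X\|_s,\|Y\|_s\le C\nu$. Split $Y=R+Y'$, where $R$ contains the $r=\lceil\sqrt L\rceil$ terms nearest to $X$, or all terms if there are fewer. Then $\|R\|_s\le C\nu L^{-1/(2s)}$. Also $\nu\ge cL^{1/s}n^{-1/2}$, so (\ref{var}) gives $\E|Y'|\le C\sqrt L/n\le C\nu L^{-1/s}$. By (\ref{RT}) and rapid mixing,
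\[
\E\big[|X|^{s-1}|Y|\big]\le\|X\|_s^{s-1}\big(\|R\|_s+\E|Y'|+2\rho(r)^{2/s}\|Y'\|_s\big)\le C(L\eps/n)L^{-1/(2s)} .
\]
The same bound holds with $X$ and $Y$ exchanged. Joining blocks as in the proof of (\ref{fact}), we get
\begin{equation}\label{Hadd}
\Big|\E H(T_n'/n)-\frac nm\E H(T_m'/n)\Big|\le C\big(m^{-1/(2s)}+m/n\big)\eps .
\end{equation}

Combining (\ref{trunc}), (\ref{ep}), (\ref{mom}) and (\ref{Hadd}) gives
\[
B_n=\frac nm\E G(T_m/n)+\sum_{p=2}^{s-1}\frac{G_p}{n^p}\Big[M_p(n)-\frac nmM_p(m)\Big]+\mathcal E,
\]
where
\[
|\mathcal E|\le\big[CK^{1-k}+C_K(m^{-1/(2s)}+m/n)\big]\eps .
\]
We identify the terms, with $m$ fixed and $n\ge2m$. By (\ref{cum}), $M_p(n)$ is a polynomial in $n$ of degree at most $p/2$, up to a rapidly decaying error. Hence
\[
\sum_pG_pM_p(n)/n^p=\sum_{j=1}^{k-1}\varphi_jn^{-j}+O(n^{-k}).
\]
The coefficient $\varphi_j$ does not depend on $k>j$, because a cumulant of order $p$ first contributes at order $n^{1-p}$. The terms containing $M_p(m)$ with $p>k$ are $O_m(n^{-k})$. Those with $p\le k$ remove from $G$ its Taylor polynomial of degree $k$, which leaves $(-1)^{k+1}g_k$ on $[-1/2,\infty)$. On that interval $|g_k'(u)|\le2|u|^k$, so
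\begin{equation}\label{TS}
n\E g_k(T_m/n)=n\E g_k(S_m/n)+O_m(n^{-k}),
\end{equation}
a relation that also holds for $k=1$. We have arrived at
\begin{equation}\label{master}
B_n=\sum_{j=1}^{k-1}\frac{\varphi_j}{n^j}+(-1)^{k+1}\frac nm\E g_k(S_m/n)+O_m(n^{-k})+\mathcal E .
\end{equation}

With $K=m=1$, (\ref{eps}) and (\ref{master}) give
\begin{equation}\label{upper}
B_n=\sum_{j=1}^{k-1}\varphi_jn^{-j}+O(\eps_{n,k}),\qquad \eps_{n,k}=o(n^{1-k}).
\end{equation}
Replacing $k$ by $k+1$ proves the sufficiency in (i). The first coefficients are
\[
\varphi_1=\frac{\sigma^2}2,\qquad \varphi_2=\frac{3\sigma^4}4-\frac13\lim_{n\to\infty}\frac{\E T_n^3}n-\sum_{j\ge1}j\Cov(z_0,z_j).
\]
For independent data they reduce to those of \cite{ZW}.

\head{Divergent Moments Case.}
Now let $\E z^k<\infty=\E z^{k+1}$, so that $n^{-k}=o(\eps_{n,k})$. For $k=1$ use (\ref{block}) and (\ref{TS}). For $k\ge2$ use (\ref{master}), letting $n$, $m$ and $K$ tend to infinity in that order. In both cases
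\begin{equation}\label{add}
\lim_{m\to\infty}\limsup_{n\to\infty}\ \Big|D_n-\frac nm\E g_k(S_m/n)\Big|\Big/\eps_{n,k}=0 .
\end{equation}
For $u\ge0$ we have $0\le g_k''(u)\le ku^{k-1}$. Thus, for $x,y\ge0$,
\[
0\le g_k(x+y)-g_k(x)-g_k(y)\le kxy(x+y)^{k-1}.
\]
The left inequality gives $(n/m)\E g_k(S_m/n)\ge n\E g_k(z/n)\asymp\eps_{n,k}$. With (\ref{add}), this proves (\ref{stop}) and the lower limit in (ii). The bound $D_n=O(\eps_{n,k})$ was obtained after (\ref{block}) and in (\ref{upper}). The polynomial on the right has degree $k$ in each variable. For independent data it therefore gives $(n/m)\E g_k(S_m/n)=n\E g_k(z/n)+O_m(n^{-k})$. This completes (ii).

In particular $n^{k-1}D_n\to0$ and $n^kD_n\to\infty$. No polynomial in $1/n$ plus $O(n^{-k})$ behaves in this way. Applying this at the last finite integer moment of $z$ proves the necessity in (i).

As an illustration, let $k<\alpha<k+1$, and suppose that $\Pr(S_m>x)\sim b_mx^{-\alpha}$ for each $m$. By dominated convergence,
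\[
\E g_k(S_m/n)=\int_0^\infty\frac{u^k}{1+u}\Pr(S_m>nu)\dd u\sim\frac{\pi b_m\,n^{-\alpha}}{|\sin\pi\alpha|}.
\]
Then (\ref{add}) forces $b=\lim b_m/m$ to exist, and
\[
B_n=\sum_{j=1}^{k-1}\frac{\varphi_j}{n^j}-\frac{\pi b+o(1)}{\sin\pi\alpha}\,n^{1-\alpha}.
\]
The non-analytic power of \cite{ZW} thus occurs for every noninteger $\alpha>1$. Correlations multiply its amplitude by $b/b_1\ge1$, the clustering constant of \cite{Jakubowski,BJMW,MW}.

\head{Fluctuations and the Range of the Universal Law.}
Assume the hypothesis of (iii). By (\ref{first}), or by (ii) with $k=1$, we have $B_n\asymp\eps_n$. For large real $x$ put
\[
B(x)=B_{\lfloor x\rfloor},\qquad a(x)=B(x)/x\asymp\omega(1/x),\qquad m=\lfloor\sqrt x\rfloor .
\]
With $\Lambda_*(y)=y^2/(1+y)$, consider the measures
\[
\frac{\Lambda_*(y)}{m\,a(x)}\,\Pr(T_m/x\in\mathrm dy).
\]
They are carried by $[-m/x,\infty)$ and have bounded mass by (\ref{Lam}). Every sequence $x\to\infty$ therefore has a subsequence along which they converge weakly to a finite measure $\mu$ on the compact interval $[0,\infty]$. We call such a limit a \emph{profile}. If $\phi/\Lambda_*$ extends continuously to $[-\delta,\infty]$ for some $\delta>0$, then along that subsequence
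\[
\frac{\E\phi(T_m/x)}{m\,a(x)}\to\langle\phi\rangle_\mu:=\int_{[0,\infty]}\frac{\phi}{\Lambda_*}\dd\mu .
\]

Fix $\lambda>0$ and take $n=\lfloor\lambda x\rfloor$ in (\ref{block}). The $s$-derivatives of $g(sy)$ and $\log^2(1+sy)$ are $O(\Lambda_*(y))$ for $s$ near $1/\lambda$, so the rounding has no effect in the limit. Hence
\begin{equation}\label{bv}
\frac{B_n}{B(x)}\to\beta(\lambda)=\lambda\langle g(y/\lambda)\rangle_\mu,\qquad \frac{V_n}{B(x)}\to v(\lambda)=\lambda\langle\log^2(1+y/\lambda)\rangle_\mu .
\end{equation}
In particular $\beta(1)=1$, so $\mu\ne0$. Since $\log^2(1+y)\le2g(y)$ for $y\ge0$, we have $v(1)\le2$. This proves $\limsup V_n/B_n\le2$.

Take instead $n$ with $na(x)\to1$. Then $m/n\to0$ and $n\omega(t/x)=O(1)$, so (\ref{fact}) gives
\begin{equation}\label{ID}
\chi_n(t/x)\to\exp\langle e^{ity}-1-ity\rangle_\mu=:\E e^{itY_\mu}.
\end{equation}
The law of $Y_\mu$ is infinitely divisible. Its Gaussian variance is $\mu\{0\}$, its mean is $-\mu\{\infty\}$, and its L\'evy measure is $\mu/\Lambda_*$ on $(0,\infty)$. By uniqueness in the L\'evy--Khintchine formula, this law determines $\mu$, and $Y_\mu$ is not identically zero.

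The function $\beta$ also determines $\mu$. Indeed,
\[
\frac1s\frac{\mathrm d}{\mathrm ds}\big[s\beta(1/s)\big]=\int_{[0,\infty]}\frac{1+y}{1+sy}\,\mu(\mathrm dy),
\]
and the Taylor coefficients at $s=1$ give all moments of the bounded variable $y/(1+y)$. Finally, $\beta$ and $v$ are related by
\begin{equation}\label{rel}
v(\lambda)=2\int_0^1\frac{\beta(\lambda)-\beta(\lambda/t)}{1-t}\dd t .
\end{equation}
To see this, start from
\[
\log^2(1+y)=2\int_0^1\frac{g(y)-g(ty)/t}{1-t}\dd t .
\]
Both sides vanish at $0$ and have derivative $2\int_0^1y\dd t/[(1+y)(1+ty)]$. After division by $\Lambda_*(y)$, the identity also holds at $y=0$ and $y=\infty$, where it reads $1=1$ and $0=0$. The integrand is nonnegative, so rescaling $y$ and applying Tonelli's theorem gives (\ref{rel}).

Define $\mu_1=\delta_\infty$, $\mu_2=2\delta_0$ and
\[
\mu_\alpha(\mathrm dy)=\frac{\Lambda_*(y)\,y^{-\alpha-1}\dd y}{\Gamma(\alpha)\Gamma(-\alpha)}\qquad(1<\alpha<2).
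\]
The integrals of $g(y)$ and $e^{ity}-1-ity$ against $y^{-\alpha-1}\mathrm dy$ are $\Gamma(\alpha)\Gamma(-\alpha)$ and $\Gamma(-\alpha)(-it)^\alpha$. So for every $\alpha\in[1,2]$, the measure $\mu_\alpha$ gives $\beta(\lambda)=\lambda^{1-\alpha}$, $v=2h(\alpha)\beta$ and the limit variable $Y_\alpha$. We show that each of (a), (b) and (c) is equivalent to
\[
\text{(P)}\qquad\text{every profile equals }\mu_\alpha .
\]

\emph{(P) implies (a), (b) and (c).} The first two follow from (\ref{bv}) by passing to subsequences. By (b), $a(x)$ is regularly varying with index $-\alpha$, so there are $x_n\to\infty$ with $na(x_n)\to1$. Then (\ref{ID}) gives (c). Any other constants in (c) are asymptotic to these, so they too satisfy $B(x_n)\sim x_n/n$.

\emph{(b) implies (P).} Every profile has $\beta(\lambda)=\lambda^{1-\alpha}$, and $\beta$ determines $\mu$.

\emph{(c) implies (P).} Along a sequence $x$ with profile $\mu$, put $n=\lceil1/a(x)\rceil$. Then $T_n/x$ tends in law to $Y_\mu$, and $T_n/x_n$ to $Y_\alpha$. Neither limit is identically zero, so $x_n/x$ has a limit point $c\in(0,\infty)$. Thus $Y_\mu$ has the law of $cY_\alpha$, and $\mu=c^\alpha\mu_\alpha$. The normalization $\beta(1)=1$ forces $c=1$.

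\emph{(a) implies (P).} By (\ref{bv}) and (\ref{rel}), every profile satisfies
\begin{equation}\label{eig}
\int_0^1\frac{\beta(\lambda)-\beta(\lambda/t)}{1-t}\dd t=h(\alpha)\beta(\lambda)\qquad(\lambda>0).
\end{equation}
Moreover $\beta$ is nonincreasing and $\lambda\beta(\lambda)$ is nondecreasing, because $g(y)/y$ increases and $g(y)/y^2$ decreases. We solve (\ref{eig}) by an extremal argument of Choquet--Deny type \cite{CD}. Let $\mathcal K$ be the set of all positive solutions with these two monotonicity properties and $\beta(1)=1$. For such functions $\log\beta$ is $1$-Lipschitz in $\log\lambda$, and the integrand in (\ref{eig}) lies in $[0,\beta(\lambda)]$. Hence $\mathcal K$ is compact under locally uniform convergence. It is invariant under $\beta\mapsto\beta(\lambda_0\,\cdot)/\beta(\lambda_0)$ for every $\lambda_0>0$.

Fix $d>1$. Let $\beta_*$ maximize or minimize $\beta(d)$ over $\mathcal K$, and write $\beta_*(d)=d^{-\tau}$, where $0\le\tau\le1$. By invariance, the function
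\[
\Delta(\lambda)=d^{-\tau}\beta_*(\lambda)-\beta_*(d\lambda)
\]
does not change sign. It solves (\ref{eig}) and vanishes at $\lambda=1$. The equation at $\lambda=1$ then forces $\Delta=0$ on $[1,\infty)$. So $\lambda^\tau\beta_*(\lambda)$ is periodic in $\log\lambda$ on that interval. At its maximum, (\ref{eig}) gives $h(\alpha)\ge h(1+\tau)$, and at its minimum it gives the reverse inequality. Therefore $\tau=\alpha-1$ for both extremes. Every $\beta\in\mathcal K$ thus equals $\lambda^{1-\alpha}$ for $\lambda>1$, and by invariance for all $\lambda$. This gives (P).

It remains to identify the case $\alpha=2$. Put $U(x)=\E[z^2;z\le x]$ and $\bar U(x)=\E[z;z>x]$, so that $x^2\omega(1/x)=U(x)+x\bar U(x)$. It is classical that $U$ varies slowly if and only if $x\bar U(x)=o(U(x))$, and that then $\E[z^3;z\le x]=o(xU(x))$ \cite[Lemma~1]{CSW}. Suppose that (P) holds with $\alpha=2$. The function $\phi(y)=(y-1/4)_+$ has $\langle\phi\rangle_{\mu_2}=0$. For $m/x\le1/4$,
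\[
\phi(T_m/x)\ge(S_m/x-1/2)_+\ge\sum_{i\le m}\frac{z_i}{2x}\,\mathbf 1\{z_i>x\}.
\]
Hence $\bar U(x)/x=o(\omega(1/x))$, and $U$ varies slowly. Conversely, suppose that $U$ varies slowly. We have $|2g(y)-\log^2(1+y)|\le C\min(|y|^3,|y|)$ for $y\ge-1/2$. So, for fixed $m$,
\[
\frac nm\E\big|2g(T_m/n)-\log^2(1+T_m/n)\big|\le C_m\Big(\frac{1+\E[z^3;z\le n]}{n^2}+\bar U(n)\Big)=o(\eps_n).
\]
Now (\ref{block}) gives $2B_n-V_n=o(\eps_n)$. This completes (iii).

For $\alpha=1.25$, $1.5$ and $1.75$, the constant $1/[2h(\alpha)]$ is approximately $1.43$, $0.81$ and $0.61$. These agree with the values computed numerically in \cite{ZW2} for independent data.

\head{Reversible Sampling and the Spectral Gap.}
Consider the chain in (iv), with transition operator $P$. If it has a gap, the spectrum of $P$ on mean-zero functions lies in $[-\lambda,\lambda]$ for some $\lambda<1$. Then $\rho(r)\le\lambda^r$ and $\sigma^2\ge\Var(z)(1-\lambda)/(1+\lambda)>0$. The universal law follows from (\ref{first}).

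Suppose there is no gap. It is known that some square-integrable function then has infinite asymptotic variance \cite{RR}, but this alone does not decide the ratio $V_n/B_n$. We use a category argument in the complete metric space
\[
\mathcal Z=\{\zeta\in L^2(\pi):\zeta\ge1\},\qquad \zeta=e^{-w}.
\]

\emph{Small traps exist.} This fact is related to the results of Miclo \cite{Miclo}; we give a direct proof. Put $\Phi(A)=\Pr(X_0\in A,\,X_1\notin A)$. Lawler and Sokal \cite{LS} proved that the gap is at least $\frac18\big[\inf_A\Phi(A)/(\pi(A)\pi(A^c))\big]^2$. So there are sets with $0<\pi(A_j)\le1/2$ and $\Phi(A_j)/\pi(A_j)\to0$. The possible limits of $\pi(A_j)$ along such sequences form a nonempty closed set $I$.

Suppose that $\pi(A_j)\to a>0$. Since $\|\mathbf 1_{A_j}-P\mathbf 1_{A_j}\|_2^2\le2\Phi(A_j)\to0$, every weak limit point of $\mathbf 1_{A_j}$ is invariant under $P$. By ergodicity it is the constant $a$. We can therefore choose $j'>j$ so that $\pi(A_j\cap A_{j'})\to a^2$. Also $\Phi(A_j\cap A_{j'})\le\Phi(A_j)+\Phi(A_{j'})\to0$. Thus $a^2\in I$, and by iteration $0\in I$. We obtain a sequence of sets $A$ of positive measure with
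\begin{equation}\label{trap}
\pi(A)\to0,\qquad \Phi(A)/\pi(A)\to0 .
\end{equation}

\emph{Regular functions are dense.} Call $\zeta\in\mathcal Z$ regular if $\Var\sum_{i\le n}\zeta(X_i)=O(n)$. This holds if $\zeta$ is a constant plus $(1-P)u$ with $u$ bounded, for the centered sum is then a martingale with bounded increments plus a bounded term. It suffices to approximate a bounded $\zeta\in\mathcal Z$, with mean $c$. We use the filling scheme of Chacon and Ornstein \cite{CO}:
\[
u_0=c-\zeta,\qquad u_{j+1}=Pu_j^+-u_j^- .
\]
Then $\zeta+u_j=c-(1-P)\sum_{i<j}u_i^+$, and $u_j$ has mean zero. Also $u_{j+1}^-\le u_j^-$ and $u_{j+1}^+\le Pu_j^+$. Hence $|u_j|\le\|u_0\|_\infty$ and $\zeta+u_j\ge\min(\zeta,c)\ge1$, so $\zeta+u_j$ is regular.

Every $u_j^+$ vanishes on $D=\{\lim u_j^->0\}$. By induction,
\[
\textstyle\int u_j^+\dd\pi\le\|u_0\|_\infty\Pr(X_0,\dots,X_j\notin D).
\]
If $\pi(D)>0$, this tends to zero by ergodicity. If $\pi(D)=0$, then $\int u_j^-\dd\pi\to0$. The two integrals are equal, so in either case $u_j\to0$ in $L^1$, and hence in $L^2$.

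\emph{A trap produces bias with little variance.} Let $\zeta_0$ be regular with mean $c$. Fix $\delta>0$, $K\ge2$ and an integer $L\ge1$. For $A$ as in (\ref{trap}), put
\[
t=\delta/\sqrt{\pi(A)},\qquad \zeta=\zeta_0+t\mathbf 1_A,\qquad p=t\pi(A),\qquad n=\lfloor tL/K\rfloor .
\]
Then $\|\zeta-\zeta_0\|_2=\delta$. Along the sequence, $p\to0$, $n\to\infty$ and $np\to\delta^2L/K$. Let $Z$ and $Y$ be the averages of $\zeta_0(X_i)$ and $t\mathbf 1_A(X_i)$ over $i\le n$, so that $\E Y=p$.

Once $n\ge2L$, each $i\le n$ is an endpoint of a window of $L$ consecutive times within $1,\dots,n$. If the chain is in $A$ throughout that window, then $Y\ge tL/n\ge K$. By stationarity, an exit from $A$ and an entry into $A$ each have probability $\Phi(A)$ per step. Therefore
\[
\E[Y;\,Y<K]=\frac tn\sum_{i\le n}\Pr(X_i\in A,\ Y<K)\le tL\Phi(A)=o(p).
\]
Put $\theta_K=\sup_{y\ge K}\log^2(1+y)/y$, which tends to zero as $K\to\infty$. For $j=1,2$ we have $\log^j(1+y)\le y$ on $[0,\infty)$, and so $\E\log^j(1+Y)\le(\theta_K+o(1))p$. Since $Z\ge1$, we also have $0\le\log(Z+Y)-\log Z\le\log(1+Y)$. Using $\E\log Z\le\log c$ and $\Var\log Z\le\Var Z\le C/n$, we get
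\begin{align*}
B_n&=\log(c+p)-\E\log(Z+Y)\ \ge\ \big[1/c-\theta_K-o(1)\big]\,p,\\
V_n&\le2\Var Z+2\E\log^2(1+Y)\ \le\ \big[2CK/(\delta^2L)+2\theta_K+o(1)\big]\,p,
\end{align*}
where $C$ depends only on $\zeta_0$ and the chain. Choosing $K$, then $L$, then $A$, we can make $V_n/B_n$ arbitrarily small with $n$ arbitrarily large.

Thus, for each $N$, the set of $\zeta\in\mathcal Z$ with $V_n<B_n/N$ for some $n\ge N$ is dense. It is open because the logarithm is Lipschitz on $[1,\infty)$, which makes $B_n$ and $V_n$ continuous in $\zeta$. By Baire's theorem, $\liminf V_n/B_n=0$ on a dense $G_\delta$ subset of $\mathcal Z$. Each of its members is nonconstant and has $w=-\log\zeta\in L^2(\pi)$. This completes (iv).

\head{Conclusions.}
For mixing data, the finite-sampling theory of Zuckerman and Woolf holds under conditions that are both necessary and sufficient. Each order of the $1/n$ expansion requires exactly one more Boltzmann moment. When the Boltzmann variance is infinite, correlations satisfying (\ref{ass}) can increase the leading bias by a bounded factor but cannot reduce it. The bias is asymptotically proportional to the variance exactly when the sum of Boltzmann factors, centered at its mean, has a stable limit $Y_\alpha$ with $\alpha>1$. The constant depends on $\alpha$ alone.

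Two questions remain. The necessity of a mixing hypothesis has been proved here only for reversible chains, and we do not know whether Ibragimov's rate is optimal for general stationary sequences. Our limits are also taken at a fixed work distribution, so they do not say how large $n$ must be when that distribution is very wide.

\begin{thebibliography}{99}
\bibitem{Zwanzig} R. W. Zwanzig, J. Chem. Phys. \textbf{22}, 1420 (1954).
\bibitem{Jarzynski} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).
\bibitem{Wood} R. H. Wood, W. C. F. M\"uhlbauer and P. T. Thompson, J. Phys. Chem. \textbf{95}, 6670 (1991).
\bibitem{ZW} D. M. Zuckerman and T. B. Woolf, Phys. Rev. Lett. \textbf{89}, 180602 (2002); arXiv:physics/0201046.
\bibitem{ZW2} D. M. Zuckerman and T. B. Woolf, J. Stat. Phys. \textbf{114}, 1303 (2004); arXiv:physics/0208015.
\bibitem{Gore} J. Gore, F. Ritort and C. Bustamante, Proc. Natl. Acad. Sci. USA \textbf{100}, 12564 (2003).
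\bibitem{DS} J. Domke and D. Sheldon, \emph{Importance weighting and variational inference}, NeurIPS (2018); arXiv:1808.09034.
\bibitem{Daudel} K. Daudel, J. Benton, Y. Shi and A. Doucet, arXiv:2210.06226; K. Daudel and F. Roueff, arXiv:2410.12035.
\bibitem{Nowozin} S. Nowozin, \emph{Debiasing evidence approximations}, ICLR (2018).
\bibitem{Maddison} C. J. Maddison \emph{et al.}, \emph{Filtering variational objectives}, NeurIPS (2017).
\bibitem{Ibragimov} I. A. Ibragimov, Theory Probab. Appl. \textbf{20}, 135 (1975).
\bibitem{Peligrad} M. Peligrad, Ann. Probab. \textbf{10}, 968 (1982).
\bibitem{Bradley} R. C. Bradley, Ann. Probab. \textbf{16}, 313 (1988).
\bibitem{Jakubowski} A. Jakubowski, Stochastic Process. Appl. \textbf{44}, 291 (1993); \textbf{68}, 1 (1997).
\bibitem{BJMW} K. Bartkiewicz, A. Jakubowski, T. Mikosch and O. Wintenberger, Probab. Theory Relat. Fields \textbf{150}, 337 (2011); arXiv:0906.2717.
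\bibitem{MW} T. Mikosch and O. Wintenberger, Probab. Theory Relat. Fields \textbf{156}, 851 (2013); arXiv:1206.1395.
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation} (Cambridge University Press, 1987).
\bibitem{GH} F. G\"otze and C. Hipp, Z. Wahrsch. Verw. Gebiete \textbf{64}, 211 (1983).
\bibitem{BB} R. C. Bradley and W. Bryc, J. Multivariate Anal. \textbf{16}, 335 (1985).
\bibitem{CD} G. Choquet and J. Deny, C. R. Acad. Sci. Paris \textbf{250}, 799 (1960).
\bibitem{CSW} M. Cs\"org\H{o}, B. Szyszkowicz and Q. Wang, Ann. Probab. \textbf{31}, 1228 (2003).
\bibitem{RR} G. O. Roberts and J. S. Rosenthal, Ann. Appl. Probab. \textbf{18}, 1201 (2008).
\bibitem{Miclo} L. Miclo, Invent. Math. \textbf{200}, 311 (2015).
\bibitem{LS} G. F. Lawler and A. D. Sokal, Trans. Amer. Math. Soc. \textbf{309}, 557 (1988).
\bibitem{CO} R. V. Chacon and D. S. Ornstein, Illinois J. Math. \textbf{4}, 153 (1960).
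\end{thebibliography}

\end{document}
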